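# On long steps without a neighborhood for semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sturm and Zhang proved an $O(n\log(1/\epsilon))$ iteration bound for the long step method with V-space directions, where $n$ is the order of the matrix variable. Their steps are cut off at the boundary of a neighborhood of the central path. We give a V-space method that needs no neighborhood: every step goes exactly a fixed fraction $\beta$ of the way to the boundary of the semidefinite cone. From a strictly feasible start of fixed centrality, it needs $O(\sqrt n\log(1/\epsilon))$ iterations if $\beta\le 3/4$, $O(n^{4/5}\log(1/\epsilon))$ if $\beta\le0.9$, and $O(n\log(1/\epsilon))$ if $\beta\le0.95$. For linear programming, the first bound holds up to $\beta=0.89$. The ratio test itself selects the target of each step, at the cost of one factorization of the Newton system and $O(\log n)$ back-solves. For every fixed $\beta<1$, we also prove the $O(\sqrt n\log(1/\epsilon))$ bound for a mixed method. It uses the Sturm–Zhang direction with fraction $\beta$ at iterates in the wide neighborhood, and the new step with fraction $3/4$ elsewhere.

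**Key words.** semidefinite programming, long step path following, fraction to the boundary, V-space.

## 1. Introduction

Long step primal-dual methods keep their iterates in a wide neighborhood of the central path. For semidefinite programming, Monteiro [10] bounded the number of iterations of such a method by $O(n^{1.5}\log(1/\epsilon))$. Monteiro and Y. Zhang [11] obtained $O(n\log(1/\epsilon))$ with Nesterov–Todd directions, and Sturm and S. Zhang [15] obtained the same bound with V-space directions. Ai and S. Zhang [1] later reached $O(\sqrt n\log(1/\epsilon))$ for monotone linear complementarity problems by changing both the direction and the neighborhood. Li and Terlaky [9] extended this to semidefinite programming. This is still the best known order in terms of $n$. For problems with $m\ll n$ constraints, Song and R. Zhang [13] recently obtained $\tilde O(\sqrt m)$ short steps with a different barrier.

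In these long step methods, the neighborhood may stop a step far short of the boundary of the cone. Implementations usually ignore the neighborhood and move a fixed fraction of the way to that boundary. The closest complexity results that we know for rules of this kind concern linear programs, with $L$ denoting the input length. Kojima, Megiddo and Mizuno [8] proved an $O(nL)$ bound for a primal-dual rule that depends only on the distances to the boundary, but reduces the fraction when the boundary is near. Muramatsu and Tsuchiya [12] proved an $O(nL)$ bound for a primal projective method with a fixed fraction below $2/3$.

In this paper we improve the theorem of [15] in two respects at once. The neighborhood is dropped, and the factor $n$ becomes $\sqrt n$. Theorem 2.1 gives this bound for a method in which every step goes a fixed fraction $\beta\le3/4$ of the way to the boundary. We know of no earlier bound of this order for a fixed fraction, even in linear programming. The same method retains the order of [15] up to $\beta=0.95$. Any strictly feasible start is allowed, and its centrality enters only through the logarithm. Theorem 2.2 shows that the original direction of [15] may be used with any fraction $\beta<1$ whenever the iterate lies in the wide neighborhood. If the new steps with fraction $3/4$ are used at all other iterates, the bound is again of order $\sqrt n$.

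We do not lower the exponent $1/2$ of [1, 9]. The gain over those papers is that centrality no longer restricts the step. The price is that the target is not fixed beforehand. It is chosen from a one-parameter family, using $O(\log n)$ right-hand sides for one Newton system. We make no claim about a fixed fraction combined with a fixed centering parameter in all iterations.

Several ingredients have earlier sources. Our targets raise the smallest eigenvalues to a common level. This idea appears in target following [7, 4], in the central region method [14], and in the positive part direction of [1, 9]. Searching for the most ambitious target that permits a full Newton step is the principle of the largest step method [5]. The analysis uses a Tanabe–Todd–Ye potential [17] in which the eigenvalues are weighted according to their rank. The main new step is Lemma 2.5, which shows that the ratio test alone forces this potential to decrease.

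**Notation.**
We write $X\bullet Y=\mathrm{tr}X^{\mathrm T}Y$. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|$ is the Euclidean or spectral norm. The symbols $\succeq$ and $\succ$ refer to the semidefinite order on symmetric matrices. Logarithms are natural. For a fraction $\beta\in(0,1)$ we always put $\alpha:=1-\beta$.

### 1.1. Problem statement

Let $C,A_1,\dots,A_m$ be symmetric $n\times n$ matrices and let $b\in\Re^m$. We consider

$$(P)\quad\min\{C\bullet X\mid A_i\bullet X=b_i\ (i=1,\dots,m),\ X\succeq0\},$$

$$(D)\quad\max\{b^{\mathrm T}y\mid Z=C-\textstyle\sum_iy_iA_i\succeq0\}.$$

A feasible pair $(X,Z)$ is *interior* if $X\succ0$ and $Z\succ0$. Its duality gap is $X\bullet Z=:n\mu$. For $\theta\in(0,1]$, the wide neighborhood $\mathcal N(\theta)$ consists of the interior pairs with $\lambda_{\min}(XZ)\ge\theta^2\mu$.

We assume that an interior pair $(X^{(0)},Z^{(0)})$ is given, together with a tolerance $0<\epsilon\le X^{(0)}\bullet Z^{(0)}/2$. We let $\theta_0$ be the largest $\theta$ for which $\mathcal N(\theta)$ contains this pair. The *linear programming case* is the case in which $C$, all $A_i$ and $X^{(0)}$ are diagonal.

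### 1.2. Steps to a fraction of the boundary

Given an interior pair and a direction $(\Delta X,\Delta Z)$ that preserves the linear constraints, we write, as in [15],

$$X(t)=X+2t\Delta X,\qquad Z(t)=Z+2t\Delta Z.$$

The step to the boundary is $t^*:=\sup\{t\mid X(t)\succeq0,\ Z(t)\succeq0\}$. We have $X(t)-\alpha X=\beta X(t/\beta)$, and likewise for $Z$. Hence a step $t\ge0$ satisfies $t\le\beta t^*$ if and only if

$$X(t)-\alpha X\succeq0,\qquad Z(t)-\alpha Z\succeq0.\tag{1}$$

Moreover, $t=\beta t^*$ if and only if (1) holds and one of the two matrices is singular. A step satisfying (1) leads to an interior pair.

### 1.3. The V-space

We use the symmetric primal-dual transformation of [16]. Let $v_1\le\dots\le v_n$ be the square roots of the eigenvalues of $XZ$, and let $V=\mathrm{diag}(v_1,\dots,v_n)$. Thus $\|V\|_F^2=n\mu$. Write $X=GG^{\mathrm T}$ and $G^{\mathrm T}ZG=UV^2U^{\mathrm T}$ with $U$ orthogonal. Then $L_d:=GUV^{-1/2}$ satisfies

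$$L_d^{-1}XL_d^{-\mathrm T}=L_d^{\mathrm T}ZL_d=V.$$

Given a symmetric matrix $D$, let $D_z$ be its orthogonal projection onto the span of the matrices $L_d^{\mathrm T}A_iL_d$, and let $D_x=D-D_z$. The *direction $D$* means the pair

$$\Delta X=L_dD_xL_d^{\mathrm T},\qquad\Delta Z=L_d^{-\mathrm T}D_zL_d^{-1},$$

which preserves the linear constraints. The projection is found from the Newton system, whose coefficient matrix does not depend on $D$. After one factorization, each $D$ therefore costs one back-solve.

Along the direction $D$ we have

$$L_d^{-1}X(t)L_d^{-\mathrm T}=V+tD+t(D_x-D_z),\qquad L_d^{\mathrm T}Z(t)L_d=V+tD-t(D_x-D_z).\tag{2}$$

Since $D_x\bullet D_z=0$,

$$\|D_x-D_z\|_F=\|D\|_F,\qquad X(t)\bullet Z(t)=V\bullet(V+2tD).\tag{3}$$

In the linear programming case we take $L_d$ to be a diagonal matrix times a permutation matrix. A diagonal $D$ then gives diagonal $D_x$, $D_z$, $X(t)$ and $Z(t)$.

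### 1.4. Search directions and algorithms

The direction of Sturm and Zhang [15] is

$$D=\gamma\sqrt\mu\,I-V,\qquad\gamma\in(0,1).\tag{4}$$

We instead raise the entries of $V$ to a *level* $h\ge v_1$ and then scale the result down. Define

$$M(h):=\mathrm{diag}(\max\{v_j,h\}),\qquad\rho(h):=1+\frac{2V\bullet(M(h)-V)}{n\mu},\qquad D(h):=\frac{M(h)}{\rho(h)}-V.\tag{5}$$

Then $\rho(h)\ge1$ and $D(v_1)=0$. For $h\ge v_n$, the target $V+D(h)$ is a multiple of the identity, as it is in (4).

Let $t^*(h)$ be the step to the boundary along $D(h)$. We call $h$ *$\beta$-admissible* if $\beta t^*(h)\ge1$, and *$\beta$-tight* if $\beta t^*(h)=1$. At a tight level, the full step $t=1$ goes exactly the fraction $\beta$ of the way to the boundary.

**Algorithm 1** (Fixed fraction method).
Input: $\beta\in(0,1)$, $\epsilon$, and an interior pair $(X,Z)=(X^{(0)},Z^{(0)})$.

**Step 1** If $X\bullet Z\le\epsilon$, stop.

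**Step 2** Find any $\beta$-tight level $h$.

**Step 3** Move along $D(h)$ with step length $t=\beta t^*(h)=1$, and go to Step 1.

The second algorithm uses (4) at every iterate in $\mathcal N(\theta)$, but allows the step to leave $\mathcal N(\theta)$.

**Algorithm 2** (Mixed method).
Input: $\beta,\gamma,\theta\in(0,1)$, $\epsilon$, and an interior pair $(X,Z)=(X^{(0)},Z^{(0)})$.

**Step 1** If $X\bullet Z\le\epsilon$, stop.

**Step 2** If $(X,Z)\in\mathcal N(\theta)$, move along (4) with $t=\min\{1,\beta t^*\}$. Otherwise, find a $\frac34$-tight level $h$ and move along $D(h)$ with $t=1$. Go to Step 1.

## 2. Worst-case analysis

Fix an interior pair $(X,Z)$. A superscript $+$ marks quantities after the step. For a level $h$, we write $M$, $\rho$, $D$ for the quantities in (5), and put

$$Q:=\rho(D_x-D_z),\qquad\zeta:=\frac{\|M-V\|_F}{h}.$$

The first lemma explains the choice of $\rho$.

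**Lemma 2.1.** *The full step along $D(h)$ satisfies*

$$\rho L_d^{-1}X^+L_d^{-\mathrm T}=M+Q,\qquad\rho L_d^{\mathrm T}Z^+L_d=M-Q,\qquad\|Q\|_F=h\zeta,\qquad\mu^+=\frac\mu\rho.$$

Proof:
The first two identities are (2). By definition, $2V\bullet(M-V)=(\rho-1)n\mu$. Hence (3) gives

$$\|Q\|_F^2=\|(M-V)-(\rho-1)V\|_F^2=\|M-V\|_F^2$$

and

$$n\mu^+=\frac{2V\bullet M}\rho-n\mu=\frac{(\rho+1)n\mu}\rho-n\mu=\frac{n\mu}\rho.$$

□

Next we show that tight levels are easy to find and are never too low.

**Lemma 2.2.** *A $\beta$-tight level exists. One can be computed with at most $\lceil\log_2n\rceil+1$ back-solves and definiteness tests, and one extreme generalized eigenvalue. Every $\beta$-tight level satisfies $\zeta\ge\beta/3$.*

Proof:
Let $B(h)$ be the block diagonal matrix with blocks $M\pm Q-\rho\alpha V$. By (1) and Lemma 2.1, $h$ is admissible if and only if $B(h)\succeq0$. It is tight if and only if $B(h)$ is in addition singular.

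The matrix $Q$ is a fixed linear image of $M-\rho V$. Therefore $B$ is affine on each interval $[v_j,v_{j+1}]$ and on $[v_n,\infty)$. Clearly $B(v_1)\succ0$. At an admissible level, (1) gives $\mu^+\ge\alpha^2\mu$, that is, $\rho\le\alpha^{-2}$. Since $\rho(h)\to\infty$, large levels are not admissible.

Bisection on the index finds, in $\lceil\log_2n\rceil$ tests, a $j$ such that $B(v_j)\succ0$ and either $j=n$ or $B(v_{j+1})\not\succ0$. One more back-solve gives the slope of $B$ on the interval starting at $v_j$. The first point of this interval at which $B$ is singular is a tight level, and it is determined by an extreme generalized eigenvalue.

Finally, suppose that $\zeta<\beta/3$. Since $h-v_1\le h\zeta$, we have $\|V\|_F\ge v_1\ge\alpha h$. The Cauchy–Schwarz inequality gives

$$\rho-1\le\frac{2h\zeta}{\|V\|_F}\le\frac{2\zeta}\alpha,$$

so that $1-\rho\alpha\ge\beta-2\zeta>\zeta$. Consequently,

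$$M-\rho\alpha V\succeq(1-\rho\alpha)M\succ h\zeta I\succeq\pm Q.$$

Thus $B(h)\succ0$, and $h$ is not tight.

□

The following lemma measures the loss that a perturbation $\pm Q$ causes in the V-space. The two-sided bound (7) in its proof is a form of the matrix arithmetic-geometric mean inequality of Bhatia and Kittaneh [3]. We derive it directly. Let

$$g(\sigma):=-\log(1-\sigma^2).$$

**Lemma 2.3.** *Let $M=\mathrm{diag}(m_j)$ with $0<m_1\le\dots\le m_n$, and let $Q$ be any symmetric matrix with $M\pm Q\succ0$. Let $u_1\le\dots\le u_n$ be the square roots of the eigenvalues of $(M+Q)(M-Q)$. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $E:=M^{-1/2}QM^{-1/2}$. Then the numbers $e_j:=\log(m_j/u_j)$ satisfy*

$$e_j\ge0,\qquad\sum_{j=1}^ke_j\le\sum_{j=1}^kg(\sigma_j)\quad(1\le k\le n),\qquad\sum_{j=1}^ne_j=\frac12\sum_{j=1}^ng(\sigma_j).\tag{6}$$

*If $Q$ is diagonal, the middle inequality holds with a factor $1/2$ on its right-hand side.*

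Proof:
For $\xi>0$, the matrices

$$\begin{pmatrix}M+Q&\xi I\\ \xi I&M-Q\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}M+\xi I&Q\\ Q&M-\xi I\end{pmatrix}$$

are orthogonally similar, and their upper left blocks are positive definite. Their Schur complements therefore have equally many negative eigenvalues.

The first Schur complement is congruent to $(M+Q)^{1/2}(M-Q)(M+Q)^{1/2}-\xi^2I$, so this number is $\#\{j\mid u_j<\xi\}$. The second is $M-\xi I-Q(M+\xi I)^{-1}Q$. It lies between $H-\xi I$ and $M-\xi I$, where

$$H:=M-QM^{-1}Q=M^{1/2}(I-E^2)M^{1/2}\succ0.$$

As $\xi$ is arbitrary, the increasingly ordered eigenvalues of $H$ satisfy

$$\lambda_j(H)\le u_j\le m_j.\tag{7}$$

In particular, $e_j\ge0$.

For positive definite $S$ and $T$, the product of the $k$ largest eigenvalues of $S^{1/2}TS^{1/2}$ is at most the product of the $k$ largest eigenvalues of $S$ times that of $T$ (Horn's inequality, see [2]). Applying this to $H^{-1}$ and using (7) gives

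$$\prod_{j\le k}u_j\ge\prod_{j\le k}m_j(1-\sigma_j^2),$$

which is the middle part of (6). The last part follows from $\det(M+Q)\det(M-Q)=\det(M)^2\det(I-E^2)$.

If $Q$ is diagonal, the $u_j$ are a permutation of the numbers $m_i(1-E_{ii}^2)^{1/2}$. Any $k$ of these have product at least $\prod_{j\le k}m_j(1-\sigma_j^2)^{1/2}$.

□

For $p\in[1/2,1]$ we define the potential

$$\Phi_p(X,Z):=n^p\log\mu-\sum_{j=1}^n\omega_j\log v_j,\qquad\omega_j:=j^p-(j-1)^p.$$

The weights are nonincreasing and sum to $n^p$. The algorithms never evaluate $\Phi_p$.

**Lemma 2.4.** *If $(X,Z)\in\mathcal N(\theta)$, then*

$$0\le\Phi_p(X,Z)-\tfrac12n^p\log\mu\le n^p\log(1/\theta).$$

*In particular, the lower bound holds for every interior pair.*

Proof:
The middle expression equals $\sum_j\omega_j\log(\sqrt\mu/v_j)$, which gives the upper bound. Both factors in this sum are nonincreasing in $j$. By Chebyshev's sum inequality [6], the sum is at least $n^{p-1}\sum_j\log(\sqrt\mu/v_j)$. This is nonnegative by the arithmetic-geometric mean inequality.

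□

From now on we identify a sequence $f_1,\dots,f_n$ with the step function $f(s)=f_{\lceil s\rceil}$ on $(0,n]$. With $w(s):=ps^{p-1}$, we then have $\sum_j\omega_jf_j=\int_0^nwf$.

We shall use the following consequence of integration by parts. If $f$ and $\hat f$ are step functions and $\chi\ge0$ is nonincreasing and integrable, then

$$\int_0^sf\le\int_0^s\hat f\ \text{ for all }s\quad\Longrightarrow\quad\int_0^s\chi f\le\int_0^s\chi\hat f\ \text{ for all }s.\tag{8}$$

The next lemma is the core of the analysis. It assumes nothing about the centrality of $(X,Z)$.

**Lemma 2.5.** *Let $p\in[1/2,1]$ and $\beta\in(0,1)$. Put $\eta=2^{-p}$, or $\eta=1/2$ in the linear programming case. Suppose that*

$$\varphi(x):=2p\beta x-(1-\eta)\log x+\eta\log\big(\alpha(2-\alpha x)\big)\ge\delta>0\quad\text{for all }x\in(0,1].$$

*Then the full step at any $\beta$-admissible level $h>v_1$ satisfies*

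$$\Phi_p-\Phi_p^+\ge\delta\zeta^{2p}.$$

Proof:
Admissibility and $\rho\ge1$ give $M\pm Q\succeq\alpha V\succ0$. So Lemma 2.3 applies, and we use its notation. By Lemma 2.1, $v_j^+=u_j/\rho$ and $\mu^+=\mu/\rho$. Define

$$x_j:=\frac{v_j}{m_j}=\min\{v_j/h,1\},\qquad\ell_j:=-\log x_j,\qquad d_j:=1-x_j,\qquad r_j:=1-\alpha x_j=d_j+\beta x_j.$$

The sequence $x$ is nondecreasing, while $\ell$, $d$ and $r$ are nonincreasing. The terms in $\log\rho$ cancel in the difference of potentials, so that

$$\Phi_p-\Phi_p^+=\sum_j\omega_j\log\frac{u_j}{v_j}=\int_0^nw\ell-\int_0^nwe.\tag{9}$$

We have $\int_0^nd^2=\zeta^2>0$ and $0\le d<r<1$. Hence there is a unique $\kappa\in(0,n)$ with

$$\int_0^\kappa r^2=\int_0^nd^2=\zeta^2,\tag{10}$$

and $\kappa\ge\zeta^2$. Write $\langle f\rangle:=\kappa^{-1}\int_0^\kappa f$. We shall charge the loss $\int we$ to the interval $(0,\kappa]$, and then collect an additional gain on $(\kappa,n]$.

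*The loss.* Let $R=\mathrm{diag}(r_j)$. From $M\pm Q\succeq\alpha V$ we obtain $\pm E\preceq R$. Take orthonormal eigenvectors $q_j$ of $E$, with eigenvalues of modulus $\sigma_j$. Then $\sigma_j\le q_j^{\mathrm T}Rq_j\le\|Rq_j\|$. Ky Fan's maximum principle [2] gives

$$\sum_{j\le k}\sigma_j^2\le\sum_{j\le k}q_j^{\mathrm T}R^2q_j\le\sum_{j\le k}r_j^2.$$

Also $\sum_j\sigma_j^2=\|E\|_F^2\le\zeta^2$, because $M\succeq hI$ and $\|Q\|_F=h\zeta$. Let $\hat r$ equal $r$ on $(0,\kappa]$ and $0$ on $(\kappa,n]$. These two bounds and (10) show that

$$\int_0^s\sigma^2\le\int_0^s\hat r^2\quad\text{for all }s.$$

The convexity of $-\log(1-\cdot)$ gives $g(\sigma)-g(\hat r)\le(\sigma^2-\hat r^2)/(1-\sigma^2)$. Applying (8) with $\chi=1/(1-\sigma^2)$, we get $\int_0^sg(\sigma)\le\int_0^sg(\hat r)$ for all $s$. Thus (6) yields

$$\int_0^se\le\int_0^sg(\hat r)\quad\text{for all }s,\qquad\int_0^ne\le\frac12\int_0^\kappa g(r).\tag{11}$$

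Let $\bar w:=w(\kappa/2)$ and $w_1:=\max\{w-\bar w,0\}$, so that $w\le w_1+\bar w$. Recall that $e\ge0$. We apply the first part of (11) and (8) to $w_1$, and the second part of (11) to the constant $\bar w$. This gives

$$\int_0^nwe\le\int_0^\kappa\tilde w\,g(r),\tag{12}$$

where $\tilde w:=w_1+\bar w/2$. Here $w-\tilde w=\min\{w,\bar w\}-\bar w/2$ and $\int_0^\kappa\tilde w=(\kappa/2)^p$.

In the linear programming case, the last statement of Lemma 2.3 and (8) give (12) with $\tilde w:=w/2$ instead. In both cases $\tilde w$ and $w-\tilde w$ are nonincreasing, and their integrals over $(0,\kappa]$ are $\eta\kappa^p$ and $(1-\eta)\kappa^p$.

Now $g(r)=\ell+c$, where $c:=-\log(\alpha(2-\alpha x))$ is nondecreasing. We apply Chebyshev's integral inequality [6] to the similarly ordered pair $(w-\tilde w,\ell)$ and to the oppositely ordered pair $(\tilde w,c)$. With (12), this gives

$$\int_0^\kappa w\ell-\int_0^nwe\ \ge\ \int_0^\kappa(w-\tilde w)\ell-\int_0^\kappa\tilde wc\ \ge\ \kappa^p\big((1-\eta)\langle\ell\rangle-\eta\langle c\rangle\big).\tag{13}$$

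*The gain beyond $\kappa$.* Every nonincreasing step function $f\ge0$ satisfies

$$\int_0^n\frac{f(s)}{2\sqrt s}\,\mathrm ds\ge\Big(\int_0^nf^2\Big)^{1/2}.\tag{14}$$

Indeed, let $F(s)$ be the integral on the left taken over $(0,s]$. Then $F(s)\ge\sqrt sf(s)$, and hence $(F^2)'=Ff/\sqrt s\ge f^2$ almost everywhere.

Let $d_*:=d(\kappa)$ and $f:=\min\{d,d_*\}$. Then $f=d_*$ on $(0,\kappa]$ and $f=d$ on $(\kappa,n]$. By (10), and since $d\ge d_*$ on $(0,\kappa]$,

$$\int_\kappa^nd^2=\int_0^\kappa(r^2-d^2)\ge\int_0^\kappa(2\beta xd_*+\beta^2x^2).$$

It follows that

$$\int_0^nf^2\ge\int_0^\kappa(d_*+\beta x)^2\ge\kappa\big(d_*+\beta\langle x\rangle\big)^2.$$

Insert this in (14), and subtract the contribution $\sqrt\kappa\,d_*$ of the interval $(0,\kappa]$. We obtain

$$\int_\kappa^n\frac{d(s)}{2\sqrt s}\,\mathrm ds\ge\beta\sqrt\kappa\,\langle x\rangle.$$

We have $\ell\ge d$, and $w(s)\ge p\kappa^{p-1/2}/\sqrt s$ for $s\ge\kappa$. Therefore

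$$\int_\kappa^nw\ell\ge2p\beta\kappa^p\langle x\rangle.\tag{15}$$

Adding (13) and (15), and using (9), we conclude that

$$\Phi_p-\Phi_p^+\ge\kappa^p\langle\varphi(x)\rangle\ge\delta\zeta^{2p}.$$

□

We can now prove the main result.

**Theorem 2.1.** *Run Algorithm 1 from any interior pair, with a fraction $\beta>0$. Suppose that one of the following holds:*

*(a) $\beta\le3/4$ and $p=1/2$;*

*(b) $\beta\le0.9$ and $p=4/5$;*

*(c) $\beta\le0.95$ and $p=1$;*

*(d) $\beta\le0.89$ and $p=1/2$, in the linear programming case.*

*Then the algorithm reaches a pair with $X\bullet Z\le\epsilon$ in at most*

$$\left\lceil50\Big(\frac3\beta\Big)^{2p}\,n^p\,\log\frac{X^{(0)}\bullet Z^{(0)}}{\theta_0^2\,\epsilon}\right\rceil$$

*iterations.*

Proof:
We first check the hypothesis of Lemma 2.5 for the largest fraction in each case. For $x\in(0,1]$, we have $\log(1-\alpha x/2)\ge-\alpha x/(2-\alpha)$. Put $a:=2p\beta-\eta\alpha/(2-\alpha)$. If $a>0$, minimization over $x>0$ gives

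$$\varphi(x)\ge ax-(1-\eta)\log x+\eta\log(2\alpha)\ge(1-\eta)\Big(1+\log\frac a{1-\eta}\Big)+\eta\log(2\alpha).$$

The two terms on the right take the following values, rounded to four decimals.

| case | $p$ | $\beta$ | $\eta$ | $a$ | first term | second term |
|---|---|---|---|---|---|---|
| (a) | 1/2 | 0.75 | 0.7071 | 0.6490 | 0.5259 | −0.4901 |
| (b) | 4/5 | 0.90 | 0.5743 | 1.4098 | 0.9354 | −0.9244 |
| (c) | 1 | 0.95 | 0.5 | 1.8872 | 1.1641 | −1.1513 |
| (d) | 1/2 | 0.89 | 0.5 | 0.8609 | 0.7717 | −0.7571 |

So $\delta=1/100$ is valid in all four cases.

A level that is tight for a smaller fraction $\beta$ is admissible for the fraction in the table. By Lemmas 2.2 and 2.5, every iteration therefore satisfies

$$\Phi_p-\Phi_p^+\ge\frac1{100}\Big(\frac\beta3\Big)^{2p}.\tag{16}$$

Suppose that the gap still exceeds $\epsilon$ after $k$ iterations. Then Lemma 2.4 gives

$$\Phi_p(X^{(0)},Z^{(0)})-\Phi_p(X^{(k)},Z^{(k)})<\frac{n^p}2\log\frac{X^{(0)}\bullet Z^{(0)}}{\theta_0^2\,\epsilon}.\tag{17}$$

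The bound follows from (16) and (17).

□

We turn to Algorithm 2. A step along (4) may increase the potential. The next lemma bounds this increase in proportion to the step length, which also governs the reduction of the gap. The gap estimate is Lemma 2.1 of [15]. Put

$$\tau:=\min\{\gamma,\theta\},\qquad\Lambda:=1+\log\frac1{(1-\beta)\theta}.$$

**Lemma 2.6.** *Let $\beta,\gamma,\theta\in(0,1)$ and $(X,Z)\in\mathcal N(\theta)$. The step along (4) with $t=\min\{1,\beta t^*\}$ satisfies*

$$t\ge\frac{\beta\theta}{\sqrt{8n}},\qquad\mu^+\le(1-2(1-\gamma)t)\mu,\qquad\Phi_{1/2}^+-\Phi_{1/2}\le\frac{3\Lambda}\tau\sqrt n\,t.$$

*If $\gamma\le1/2$, then $t=\beta t^*$.*

Proof:
We have $\|D\|_F^2\le(1+\gamma^2)n\mu\le2n\mu$. Hence $\|D_x\|$ and $\|D_z\|$ are at most $\sqrt{2n\mu}$. Since $V\succeq\theta\sqrt\mu I$, this gives $t^*\ge\theta/\sqrt{8n}$, and the first claim follows.

By (3) and $\mathrm{tr}V\le n\sqrt\mu$, the second claim holds for every step length $t\ge0$. The gap is nonnegative up to the boundary, so $t^*\le1/(2(1-\gamma))$. This proves the last claim.

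For the third claim, we apply Lemma 2.3 with $M:=V+tD$ and $Q:=t(D_x-D_z)$. By (2), we now have $u_j=v_j^+$. The entries $m_j=(1-t)v_j+t\gamma\sqrt\mu$ are nondecreasing and satisfy $\tau\sqrt\mu\le m_j\le v_j/\theta$. By (1),

$$M\pm Q\succeq\alpha V\succeq\alpha\theta M.$$

Consequently,

$$\sigma_1\le1-\alpha\theta,\qquad\|E\|_F\le\frac{t\sqrt{2n}}\tau,\qquad m_j\ge(1-\min\{t,\beta\})v_j.$$

For $0\le\xi\le1-\alpha\theta$, we have

$$-\log(1-\xi)\le\xi\big(1-\log(1-\xi)\big)\le\Lambda\xi.$$

Hence $\log(v_j/m_j)\le\Lambda t$ and $g(\sigma_j)\le\Lambda\sigma_j^2$. Note also that $\int_0^s\sigma^2\le\min\{s,\|E\|_F^2\}$ for all $s$. With $p=1/2$, relation (6) and two applications of (8) give

$$\int_0^nwe\le\Lambda\int_0^nw\sigma^2\le\Lambda\int_0^{\|E\|_F^2}w=\Lambda\|E\|_F.$$

Since $\mu^+\le\mu$, we arrive at

$$\Phi_{1/2}^+-\Phi_{1/2}\le\sum_j\omega_j\Big(\log\frac{v_j}{m_j}+e_j\Big)\le\Lambda t\sqrt n\Big(1+\frac{\sqrt2}\tau\Big)\le\frac{3\Lambda}\tau\sqrt n\,t.$$

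□

The resulting theorem does not need the restriction $\gamma\le2\theta$ of [15].

**Theorem 2.2.** *Let $\beta,\gamma,\theta\in(0,1)$ be arbitrary. From any interior pair, Algorithm 2 reaches a pair with $X\bullet Z\le\epsilon$ in*

$$O\left(\frac{\Lambda}{\beta\tau(1-\gamma)}\sqrt n\,\log\frac{X^{(0)}\bullet Z^{(0)}}\epsilon+\sqrt n\,\log\frac1{\theta_0}\right)$$

*iterations, with an absolute implied constant. In particular, for fixed $\beta,\gamma,\theta$ and a start in $\mathcal N(\theta)$, the number of iterations is*

$$O\Big(\sqrt n\,\log\frac{X^{(0)}\bullet Z^{(0)}}\epsilon\Big).$$

Proof:
Let $\Gamma:=\log(X^{(0)}\bullet Z^{(0)}/\epsilon)\ge\log2$. Suppose that the gap still exceeds $\epsilon$ after $k$ iterations. Let $k_1$ of these use the direction (4), with step lengths summing to $T$, and let $k_2=k-k_1$.

No iteration increases the gap, by Lemmas 2.1 and 2.6. Hence Lemma 2.6 gives

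$$T\le\frac\Gamma{2(1-\gamma)},\qquad k_1\le\frac{\sqrt{8n}}{\beta\theta}\,T.$$

Each of the other $k_2$ iterations decreases $\Phi_{1/2}$ by at least $1/400$, by (16) with fraction $3/4$. Inequality (17) rests only on Lemma 2.4, so it applies here too. Together with Lemma 2.6, it yields

$$\frac{k_2}{400}\le\frac{3\Lambda}\tau\sqrt n\,T+\sqrt n\Big(\frac\Gamma2+\log\frac1{\theta_0}\Big).$$

Adding the bounds on $k_1$ and $k_2$ proves the theorem.

□
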